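\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\X}{\mathbb X}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\Lap}{\mathcal L}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\deq}{\stackrel{\mathrm d}{=}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Unique decomposition of superposed repulsive point processes\\ for nonparametric inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The components of an unlabelled superposition can be estimated only if its law determines them. In this paper, we prove that it does, with no parametric model, for finitely many independent repulsive sources and an independent Cox background whose random intensity has moments of all orders. Repulsive means that very close pairs are negligible in comparison with a Poisson process, as when the pair correlation function vanishes at zero. We also require that no source splits into independent parts on disjoint regions, which is automatic under stationarity. The law of the superposition then determines the number of sources, the law of each source and the law of the background. Under a stronger form of repulsion, satisfied by hard-core processes and by determinantal processes with continuous Hermitian kernel, the Cox background may be arbitrary. We give two applications to a single stationary realization. First, under ergodicity, nonparametric minimum contrast estimation is strongly consistent over compact classes of strongly repulsive sources. Second, for hard-core sources with distinct intensities, under mixing and moment conditions, every finite-dimensional distribution of every source can be estimated at the parametric rate.
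\end{abstract}

\section{Introduction}

Many point patterns pool the output of several sources, each of which keeps its own points apart while ignoring the points of the others. An electrode records several neurons, each with a refractory period \citep{Deger}. Retinal cells are regularly spaced within a type but not across types \citep{Rockhill}. The energy levels of a quantum system repel one another only within a symmetry sector \citep{Giraud}. The labels are often missing, the number of sources is unknown, and clustered or completely random points are mixed in. The first statistical question is then whether the pooled pattern determines its components at all.

The question goes back to \citet{CoxSmith} and \citet{Ambartzumian}, who studied it for renewal sources, and it has since been treated one model class at a time. \citet{TanakaOgata} identify superposed Neyman--Scott models, and \citet{Florakis} recover their total parent intensity under a scaling assumption. \citet{BCG} express the Palm distributions of a general independent superposition through those of its components. They use this to fit a Mat\'ern cluster process, or a Gaussian determinantal process, observed with Poisson noise. The closest precedent for our argument comes from fluorescence microscopy. A molecule emits at most one photon per pulse, and multiple coincidences are used to count the molecules and measure their brightness \citep{SchwartzOron,Staudt,Li}. In our setting this corresponds to recovering the intensities of the sources. We know of no earlier result that recovers the laws of general repulsive sources.

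In this work we solve the inverse problem for such sources. Theorem~\ref{thm:main} shows that a superposition of finitely many repulsive sources and a Cox background determines every component. It requires that no source splits into independent parts on disjoint regions, together with either moments of the background intensity or a stronger form of repulsion. The sources need not be stationary, mixing, Markov or distinct, and the dimension is arbitrary. The proof starts from the mixture formula of \citet{BCG}, which makes a certain ratio of Laplace functionals additive under superposition. Repulsion forces the ratio of each source to satisfy a Riccati equation, and this nonlinear constraint separates the terms of the sum.

We then turn to inference from one stationary realization. Section~\ref{sec:mce} gives a consistent nonparametric estimator over compact classes, and derives from it rules for labelling the points whose error approaches the Bayes error. Section~\ref{sec:hard} gives explicit, asymptotically normal estimators for hard-core sources with distinct intensities, under mixing and moment conditions.

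\section{Decomposition of superposed point processes}

\subsection{Background and notation}

Let $\X$ be an open subset of $\R^d$. We write $|A|$ for Lebesgue measure, $B(x,r)$ for a ball, $\Phi(f)=\int f\,\dd\Phi$, and $\Phi|_A$ for the restriction of a point process $\Phi$ to a Borel set $A$. Let $\F$ be the set of bounded Borel functions $f\ge0$ that vanish outside a compact subset of $\X$. The Laplace functional $\Lap_\Phi(f)=E[e^{-\Phi(f)}]$ is positive on $\F$ and determines the law of $\Phi$. The terms of a superposition are always independent.

Suppose that $\Phi$ has a locally integrable intensity function $\rho_\Phi$, and let $\Phi^!_x$ be its reduced Palm version at $x$ \citep{BBK}. We call
\[
U_\Phi(x,f)=\rho_\Phi(x)\,\frac{\Lap_{\Phi^!_x}(f)}{\Lap_\Phi(f)},\qquad x\in\X,\ f\in\F,
\]
the \emph{Palm ratio} of $\Phi$. The Campbell--Little--Mecke formula reads
\begin{equation}\label{eq:campbell}
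\frac{E[\Phi(g)e^{-\Phi(f)}]}{\Lap_\Phi(f)}=\int_\X g(x)e^{-f(x)}U_\Phi(x,f)\,\dd x,\qquad f,g\in\F.
\end{equation}
In this notation, Theorem 1 of \citet{BCG} says that
\begin{equation}\label{eq:additive}
U_{\Phi_1+\Phi_2}(x,\cdot)=U_{\Phi_1}(x,\cdot)+U_{\Phi_2}(x,\cdot)\qquad\text{for almost all }x.
\end{equation}
The Palm ratio is a functional version of the $J$-function, multiplied by the intensity. For the $J$-function itself, \eqref{eq:additive} is due to \citet{vLB}.

We say that $\Phi$ is \emph{repulsive} if it has a locally integrable intensity function and, for $B=B(x,r)$,
\begin{equation}\label{eq:R}
E\big[\Phi(B)\,1\{\Phi(B)\ge2\}\big]=o(|B|^2)\qquad(r\to0),
\end{equation}
uniformly for $x$ in compact sets. For a stationary process, \eqref{eq:R} is equivalent to $G(r)=o(r^d)$, where $G$ is the nearest-neighbour distance distribution function. It therefore holds whenever the pair correlation function tends to zero at the origin. The condition concerns only vanishing distances, so a repulsive process may be strongly clustered at larger ones.

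A repulsive process is \emph{strongly repulsive} if, for every $t>0$ and with the same uniformity,
\begin{equation}\label{eq:S}
E\big[(t/|B|)^{\Phi(B)}\,1\{\Phi(B)\ge2\}\big]\to0\qquad(r\to0).
\end{equation}
Taking $t=2$ shows that \eqref{eq:S} implies \eqref{eq:R}. Examples are hard-core processes with an intensity function, determinantal processes with a continuous Hermitian kernel, and Gibbs processes whose Papangelou intensity is bounded and vanishes uniformly at contact; see Section~\ref{sup:basic}.

If $\Phi|_A$ and $\Phi|_{A^c}$ are independent, it is a matter of convention whether they count as one source or two. We call $\Phi$ \emph{connected} if it is not almost surely empty and if such independence occurs only when one of the two restrictions is almost surely empty.

\begin{proposition}\label{prop:connected}
If $\X$ is connected, a repulsive process whose intensity is bounded away from zero on compact sets is connected. In particular, every stationary repulsive process with positive intensity is connected.
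\end{proposition}

Finally, a Cox process has a \emph{random intensity with moments of all orders} if it is directed by $\Lambda(x)\,\dd x$, where $\Lambda\ge0$ is a measurable random field and $x\mapsto\{E\Lambda(x)^p\}^{1/p}$ is locally integrable for every $p\ge1$. This covers the empty process, Poisson processes with any intensity function, Mat\'ern cluster and Thomas processes, and log-Gaussian Cox processes with continuous mean and covariance.

\subsection{Uniqueness of the decomposition}

We consider superpositions $\Phi_0+\Phi_1+\dots+\Phi_m$, where $0\le m<\infty$. We refer to $\Phi_0$ as the \emph{background} and to $\Phi_1,\dots,\Phi_m$ as the \emph{sources}. Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that
\begin{equation}\label{eq:two}
\Phi_0+\Phi_1+\dots+\Phi_m\deq\tilde\Phi_0+\tilde\Phi_1+\dots+\tilde\Phi_{\tilde m},
\end{equation}
that all the sources are connected, and that one of the following holds:
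\begin{itemize}
\item[(a)] all the sources are repulsive, and both backgrounds are Cox processes having a random intensity with moments of all orders;
\item[(b)] all the sources are strongly repulsive, and both backgrounds are Cox processes, directed by arbitrary locally finite random measures.
\end{itemize}
Then $m=\tilde m$, $\Phi_0\deq\tilde\Phi_0$ and, after a permutation of the sources, $\Phi_i\deq\tilde\Phi_i$ for $i=1,\dots,m$.
\end{theorem}

The Appendix contains the proof, whose idea is as follows. Increase $f$ on a small ball around $x$. Given an atom at $x$, a repulsive source has essentially no other atom in the ball, so the numerator of its Palm ratio $U_i$ does not move to first order. The denominator decreases at relative rate $U_i$. Hence $U_i$ changes at rate $U_i^2$. Applying this repeatedly to \eqref{eq:additive} produces the power sums $\sum_iU_i^k$, which are the coefficients of $\sum_iU_i/(1-tU_i)$. Each source thus contributes a pole on the positive half-line, where the contribution of a Cox process is finite. This identifies the Palm ratios at each location up to their order, and connectedness ties the orders at different locations together.

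Since the components are independent, Theorem~\ref{thm:main} identifies the law of the labelled pattern. In particular, the allocation probabilities in Theorem 2 of \citet{BCG} are determined by the unlabelled one. If the clustered part is a shot noise Cox process \citep{Moller}, the background can be split further, and the decomposition into regular sources, clusters and noise is unique.

\begin{corollary}\label{cor:sncp}
In Theorem~\ref{thm:main}, let each background be the superposition of a shot noise Cox process and a Poisson process. Then the two shot noise Cox processes have the same law, and so do the two Poisson processes.
\end{corollary}

The next result shows that repulsion cannot be replaced by approximate repulsion, and that summaries of a fixed order cannot cope with an arbitrary number of sources.

\begin{proposition}\label{prop:sharp}
Let all components be stationary on $\R^d$.
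\begin{itemize}
\item[(i)] For every $\varepsilon>0$, uniqueness fails for sources whose $K$-functions satisfy $K(r)\le\varepsilon|B(0,r)|$ for small $r$, even with two sources and no background.
\item[(ii)] For at most $m\ge1$ strongly repulsive sources and a Poisson background, the factorial moment measures of the superposition up to order $m+1$ determine the intensities of all components. Those up to order $m$ do not.
\end{itemize}
\end{proposition}

Propositions~\ref{prop:connected} and~\ref{prop:sharp} and Corollary~\ref{cor:sncp} are proved in Section~\ref{sup:basic}.

\section{Nonparametric inference via minimum contrast}\label{sec:mce}

\subsection{Estimating the laws of the components}

From now on $\X=\R^d$ and $W_n=[0,n]^d$. Fix an integer $\bar m$, constants $0<a<b$, and a function $\omega(t,r)\in[0,\infty]$ that tends to zero as $r\to0$ for each $t>0$. Let $\Theta$ be the set of tuples of laws $\theta=(\mathsf P_0,\dots,\mathsf P_m)$, $0\le m\le\bar m$, such that
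\begin{itemize}
\item $\mathsf P_0$ is the law of a stationary Cox process with $E[\Phi_0(W_1)^2]\le b$;
\item $\mathsf P_i$, for $i\ge1$, is the law of a stationary process with intensity in $[a,b]$, for which the expectation in \eqref{eq:S} is at most $\omega(t,r)$ for all $t$ and $r$.
\end{itemize}
For instance, taking $\omega(t,r)=0$ for $r<\delta/2$ and $\omega(t,r)=\infty$ otherwise allows every stationary source with hard-core distance $\delta$ and intensity in $[a,b]$. Convergence in $\Theta$ means that $m$ is eventually constant and each law converges weakly.

Let $\C=\{f_1,f_2,\dots\}\subset\F$ be a countable set of continuous functions such that every continuous $f\in\F$ is a uniform limit of members of $\C$ supported in a common compact set. Write $\Lap_\theta$ for the Laplace functional of the superposition under $\theta$. Given the superposition $\Phi$ on $W_n$, let $\hat\theta_n$ minimize over $\Theta$ the contrast
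\[
D_n(\theta)=\sum_{k\ge1}2^{-k}\{\hat\Lap_n(f_k)-\Lap_\theta(f_k)\}^2,\qquad
\hat\Lap_n(f)=\frac1{|W_n|}\int_{W_n}\exp\Big\{-\int_{W_n}f(x-v)\,\Phi(\dd x)\Big\}\dd v.
\]

\begin{theorem}\label{thm:mce}
Let $\Phi$ be generated by $\theta^*\in\Theta$ and be ergodic. Then a minimizer exists. Almost surely, the estimated number of sources is eventually correct and, after permuting the estimated sources, $\hat\theta_n\to\theta^*$.
\end{theorem}

\subsection{Labelling the points}

A \emph{rule} is a measurable map $\psi=(\psi_0,\dots,\psi_m)$ from configurations to probability vectors. It assigns an atom $x$ to component $i$ with probability $\psi_i(\Phi-x)$, where $\Phi-x$ is the pattern translated by $-x$. Its mean number of errors per unit volume is
\begin{equation}\label{eq:risk}
R_\theta(\psi)=E_\theta\Big[\sum_{i=0}^m\int_{W_1}\{1-\psi_i(\Phi-x)\}\,\Phi_i(\dd x)\Big].
\end{equation}
The Bayes error $\inf_\psi R_\theta(\psi)$ is the best that can be achieved with all the laws known and the whole pattern in view.

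Consider the countably many rules obtained by projecting onto the probability simplex a vector of polynomials, with rational coefficients, in the variables $e^{-\Phi(f_k)}$. For each $m$, exhaust them by finite sets $\mathcal R_1\subset\mathcal R_2\subset\cdots$, each closed under permutations of the labels $1,\dots,m$. Let $\hat\psi_{n,\ell}$ minimize $R_{\hat\theta_n}$ over $\mathcal R_\ell$.

\begin{corollary}\label{cor:label}
Under the assumptions of Theorem~\ref{thm:mce}, and with the same permutation of the labels,
\[
\lim_{\ell\to\infty}\lim_{n\to\infty}R_{\theta^*}(\hat\psi_{n,\ell})=\inf_\psi R_{\theta^*}(\psi)\qquad\text{almost surely.}
\]
\end{corollary}

See Section~\ref{sup:mce} for the proofs of Theorem~\ref{thm:mce} and Corollary~\ref{cor:label}.

\section{Hard-core sources: estimation at the parametric rate}\label{sec:hard}

With a hard core there is no need to shrink the balls, and the inversion becomes explicit. Let the sources be stationary, with hard-core distance at least $\delta$ and intensities $\rho_1>\dots>\rho_m>a$. The constants $\delta,a>0$ are known and $m$ is not. Take disjoint Borel sets $A_1,\dots,A_q$ with positive volume and diameter less than $\delta$. Each source has at most one atom in each of them, so the joint law of its counts is described by
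\[
\pi_{i,I}=\pr\{\Phi_i(A_l)=1\text{ for all }l\in I\},\qquad I\subset\{1,\dots,q\}.
\]
By subdivision and inclusion--exclusion, the joint law of the counts of $\Phi_i$ in any finite family of bounded Borel sets is a linear function of such probabilities.

For $s\in\mathbb C^q$, define
\[
Z(s)=E\Big[\prod_{l=1}^q(1-s_l)^{\Phi(A_l)}\Big],\qquad
\hat Z_n(s)=\frac1{|W_n|}\int_{W_n}\prod_{l=1}^q(1-s_l)^{\Phi(A_l+v)}\,\dd v,
\]
where $\Phi$ is observed on $W_n$ and a fixed margin around it. Let $e_l$ be the $l$th unit vector. Suppose that the polynomials $\sigma\mapsto\hat Z_n(\sigma e_l)$, $l=1,\dots,q$, have the same number $\hat m$ of zeros in their respective intervals $[0,1/(a|A_l|)]$, and that these zeros are simple. If not, define the estimators arbitrarily. Denote the zeros by $\hat\sigma_{1l}<\dots<\hat\sigma_{\hat ml}$. The equation
\[
\hat Z_n(s_1,\dots,s_{l-1},\sigma,0,\dots,0)=0
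\]
continues each of them to an analytic function $\hat\sigma_{il}(s_1,\dots,s_{l-1})$ near the origin. We set
\begin{equation}\label{eq:pihat}
\hat\pi_{i,I}=\Big(\prod_{l\in I}-\frac{\partial}{\partial s_l}\Big)\prod_{l=1}^q\Big\{1-\frac{s_l}{\hat\sigma_{il}(s_1,\dots,s_{l-1})}\Big\}\bigg|_{s=0},
\end{equation}
which is computed by implicit differentiation.

Let $\alpha_p(u)$ be the supremum of $|\pr(H\cap H')-\pr(H)\pr(H')|$ over events $H$ determined by $\Phi$ on a union of $p$ unit cubes and events $H'$ determined by $\Phi$ at distance at least $u$ from that union.

\begin{theorem}\label{thm:rate}
In the setting above, let the background be a stationary Cox process with $E[e^{t\Phi_0(W_1)}]<\infty$ for all $t$. Assume that $\alpha_p(u)=O(u^{-d-\eta})$ for some $\eta>0$ and every $p$. Then $\pr(\hat m=m)\to1$, and the vector $|W_n|^{1/2}(\hat\pi_{i,I}-\pi_{i,I})_{i,I}$ converges in distribution to a centred, possibly degenerate, Gaussian vector.
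\end{theorem}

The proof is in Section~\ref{sup:rate}. The mixing and moment conditions hold, for example, for Mat\'ern hard-core sources of type I or II with a Mat\'ern cluster background and Poisson noise. The estimator uses no model for any of these components.

The first two cases of \eqref{eq:pihat} are simple. The numbers $\rho_i|A_l|$ are the reciprocals of the positive zeros of $\sigma\mapsto E[(1-\sigma)^{\Phi(A_l)}]$. With $z_i=1-1/(\rho_i|A_2|)$, one differentiation gives
\[
\mathrm{cov}\{\Phi_i(A_1),\Phi_i(A_2)\}=-(\rho_i|A_2|)^2\,\frac{E[\Phi(A_1)\,z_i^{\Phi(A_2)}]}{E[\Phi(A_2)\,z_i^{\Phi(A_2)-1}]}.
\]
Thus the second-order structure of one hidden source is obtained by giving signed weights to the pooled counts.

\section{Discussion}

When the sources are repulsive, Theorem~\ref{thm:main} shows that a parametric model for a superposition is not needed for identification. For hard-core sources, Theorem~\ref{thm:rate} supplies model-free estimates against which each fitted component can be checked.

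Several questions remain. Processes with a positive pair correlation at zero, such as the Strauss process without a hard core, are not covered, and Proposition~\ref{prop:sharp}(i) shows that including them requires further structure. Theorem~\ref{thm:mce} gives neither a rate nor an algorithm. We have not determined the rates for soft repulsion or for sources of equal intensity. Finally, the estimators in \eqref{eq:pihat} rely on coincidences of high order, so we expect them to need large windows unless the number of sources is small.

\section*{Appendix}
\section*{Proof of Theorem \ref{thm:main}}

We fix a version of every intensity function and Palm kernel. For each $x$, dominated convergence shows that $f\mapsto U_\Phi(x,f)$ is continuous under bounded pointwise convergence of sequences supported in a common compact set. We repeatedly use the following \emph{extension principle}: a functional on $\F$ that has this continuity and vanishes on the countable set $\C$ of Section~\ref{sec:mce} vanishes on $\F$. Indeed, it vanishes on the continuous members of $\F$. For a continuous cut-off $\chi\in\F$, the set of Borel $g:\X\to[0,M]$ such that it vanishes at $\chi g$ contains the continuous functions and is closed under pointwise limits, so it contains every such $g$.

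We write $\rho_i,U_i$ for the intensity and Palm ratio of $\Phi_i$, and $\tilde U_j$ for the Palm ratio of $\tilde\Phi_j$. The first lemma matches the sources at a single location.

\begin{lemma}\label{lem:local}
Assume \eqref{eq:two} and either (a) or (b); the sources need not be connected and may be empty. For almost all $x$, and every $i\ge1$ with $\rho_i(x)>0$, there is $j\ge1$ such that $U_i(x,\cdot)=\tilde U_j(x,\cdot)$ on $\F$.
\end{lemma}

\begin{proof}
It suffices to prove the following claim for almost all $x$ and all $f\in\C$:
\begin{equation}\label{eq:claim}
\text{the positive terms of }(U_i(x,f))_{i=1}^m\text{ and of }(\tilde U_j(x,f))_{j=1}^{\tilde m}\text{ agree, with multiplicities.}
\end{equation}
Indeed, let $\rho_i(x)>0$. Then $U_i(x,f)>0$ for all $f$, so $\tilde m\ge1$ and $\prod_{j=1}^{\tilde m}\{U_i(x,f)-\tilde U_j(x,f)\}$ vanishes on $\C$, hence on $\F$. Suppose that for each $j$ the $j$th factor is nonzero at some $g_j\in\F$. At $f=\sum_j\tau_jg_j$, each factor is a function of $\tau$ that is continuous on $[0,\infty)^{\tilde m}$, real-analytic in the interior, and not identically zero. The product of such functions is not identically zero, a contradiction.

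In both cases we restrict attention to those $x$ that are Lebesgue points of $y\mapsto e^{-f(y)}U_\Psi(y,f)$ for every $f\in\C$ and every source $\Psi$ in \eqref{eq:two}.

\medskip\noindent\emph{Case (a), step 1: choice of $x$.}
For a source $\Psi$ and a compact set $K$, the integral
\[
\int_K\rho_\Psi(x)\,\pr\{\Psi^!_x(B(x,r))>0\}\,\dd x
\]
is the mean number of atoms in $K$ with another atom within distance $r$. Cover $K$ by $O(r^{-d})$ balls of radius $r$ centred in $K$, and apply \eqref{eq:R} to the concentric balls of radius $2r$. This shows that the integral is $o(r^d)$. Local $L^1$ convergence implies convergence almost everywhere along a subsequence. Hence there are $r_n\downarrow0$ such that, for almost all $x$ and all sources,
\begin{equation}\label{eq:palmsmall}
\rho_\Psi(x)\,\pr\{\Psi^!_x(B_n)>0\}=o(|B_n|),\qquad B_n=B(x,r_n).
\end{equation}
Let $\Lambda,\tilde\Lambda$ be the random intensities of the backgrounds. For almost all $x$, the variable $\Lambda(x)$ has all its moments. By Lebesgue's differentiation theorem for $L^2$-valued functions \citep[Section 2.3]{HNVW}, almost all $x$ also satisfy
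\begin{equation}\label{eq:L2}
|B_n|^{-1}\int_{B_n}\|\Lambda(y)-\Lambda(x)\|_{L^2}\,\dd y\to0.
\end{equation}
The same holds for $\tilde\Lambda$. The Palm ratio of $\Phi_0$ is $E[\Lambda(x)e^{-\int h\Lambda}]/E[e^{-\int h\Lambda}]$ with $h=1-e^{-f}$, and we use this version for both backgrounds. By \eqref{eq:additive}, for almost all $x$,
\begin{equation}\label{eq:first}
\sum_{i=0}^mU_i(x,\cdot)=\sum_{j=0}^{\tilde m}\tilde U_j(x,\cdot).
\end{equation}
Fix $x$ with all these properties.

\medskip\noindent\emph{Step 2: the Riccati equation.}
Let $f\in\C$, $c=1-e^{-1}$ and $\varepsilon_n=ce^{-f(x)}|B_n|$. For integers $k\ge0$ we have $|1-e^{-k}-ck|\le k1\{k\ge2\}$. So \eqref{eq:campbell} and \eqref{eq:R} give, for each source,
\[
\frac{\Lap_\Psi(f+1_{B_n})}{\Lap_\Psi(f)}=1-\varepsilon_nU_\Psi(x,f)+o(\varepsilon_n).
\]
By \eqref{eq:palmsmall}, replacing $f$ by $f+1_{B_n}$ changes $\rho_\Psi(x)\Lap_{\Psi^!_x}(f)$ by $o(\varepsilon_n)$. Therefore
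\[
U_\Psi(x,f+1_{B_n})=U_\Psi(x,f)+\varepsilon_nU_\Psi(x,f)^2+o(\varepsilon_n).
\]
For $k\ge1$, put $p_k(f)=\sum_{i=1}^mU_i(x,f)^k-\sum_{j=1}^{\tilde m}\tilde U_j(x,f)^k$. It follows that
\begin{equation}\label{eq:pk}
p_k(f+1_{B_n})=p_k(f)+k\varepsilon_np_{k+1}(f)+o(\varepsilon_n).
\end{equation}

\medskip\noindent\emph{Step 3: the power sums in terms of the backgrounds.}
For $h\in\F$ and $t\ge0$, let $F(t;h)=E[e^{-\int h\Lambda-t\Lambda(x)}]$, define $\tilde F$ in the same way from $\tilde\Lambda$, and set
\[
w(t;h)=\partial_t\log\frac{F(t;h)}{\tilde F(t;h)},\qquad q_k(h)=\frac{\partial_t^{k-1}w(0;h)}{(k-1)!}.
\]
The function $w(\cdot\,;h)$ is smooth on $[0,\infty)$ and real-analytic on $(0,\infty)$. We claim that
\begin{equation}\label{eq:pq}
p_k(f)=q_k(1-e^{-f})\qquad(k\ge1,\ f\in\F).
\end{equation}
For $k=1$ this is \eqref{eq:first}. Let $f\in\C$, $h=1-e^{-f}$ and $h_n=1-e^{-f-1_{B_n}}=h+ce^{-f}1_{B_n}$. Then $\int(h_n-h)\Lambda=\varepsilon_nY_n$, where $Y_n\ge0$ and $Y_n\to\Lambda(x)$ in $L^2$, by \eqref{eq:L2} and the continuity of $f$. For every $l\ge0$,
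\[
|\partial_t^lF(0;h_n)-\partial_t^lF(\varepsilon_n;h)|\le\varepsilon_nE\big[\Lambda(x)^l\,|Y_n-\Lambda(x)|\big]=o(\varepsilon_n),
\]
and similarly for $\tilde F$. Since $q_k$ is a smooth function of finitely many of these derivatives,
\[
q_k(h_n)=\frac{\partial_t^{k-1}w(\varepsilon_n;h)}{(k-1)!}+o(\varepsilon_n)=q_k(h)+k\varepsilon_nq_{k+1}(h)+o(\varepsilon_n).
\]
If \eqref{eq:pq} holds for $k$, comparison with \eqref{eq:pk} gives it for $k+1$ and $f\in\C$. The extension principle then gives it for all $f\in\F$, completing the induction.

\medskip\noindent\emph{Step 4: the function $w$ is rational.}
Identity \eqref{eq:pq} gives the Taylor coefficients of $w$ at zero, but $w$ is not yet known to be analytic there. Let $N=m+\tilde m$. The matrix $(p_{k+l+1}(f))_{k,l=0}^N$ is a sum of $N$ matrices of rank at most one, so it is singular. By \eqref{eq:pq},
\[
\Delta(h):=\det\big(q_{k+l+1}(h)\big)_{k,l=0}^N=0\qquad\text{whenever }h\in\F\text{ and }\sup h<1.
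\]
Fix $f\in\C$ and $h=1-e^{-f}$, and write $w=w(\cdot\,;h)$. The function $s\mapsto\Delta(h+s1_{B_n})$ is a polynomial in ratios of Laplace transforms, so it is real-analytic on $(0,\infty)$. It vanishes for small $s$, and hence for all $s>0$. Take $s=t/|B_n|$ and let $n\to\infty$. By \eqref{eq:L2}, $\partial^lF(0;h+t1_{B_n}/|B_n|)\to\partial^lF(t;h)$, where the derivatives are in the first argument, and similarly for $\tilde F$. Therefore
\begin{equation}\label{eq:hankel}
\det\Big(\frac{w^{(k+l)}(t)}{(k+l)!}\Big)_{k,l=0}^N=0\qquad(t>0).
\end{equation}

Consider the Wronskian of the $2N+1$ functions $1,t,\dots,t^{N-1},w,tw,\dots,t^Nw$. Its value at $t_0$ is unchanged if each power $t^j$ is replaced by $(t-t_0)^j$. Up to a nonzero constant it is then the determinant of the Taylor coefficients at $t_0$ of orders $0,\dots,2N$. This matrix is block triangular. One diagonal block is the identity, and the other is the matrix in \eqref{eq:hankel} with its columns reversed. So the Wronskian vanishes on $(0,\infty)$. Analytic functions on an interval with vanishing Wronskian are linearly dependent \citep[see][]{BostanDumas}, and thus $w$ is rational.

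Being smooth on $[0,\infty)$, this rational function has no pole there, and it is determined by its Taylor coefficients at zero. By \eqref{eq:pq},
\[
w(t)=\sum_{i=1}^m\frac{U_i(x,f)}{1-tU_i(x,f)}-\sum_{j=1}^{\tilde m}\frac{\tilde U_j(x,f)}{1-t\tilde U_j(x,f)}.
\]
The poles on the right must all cancel, which is \eqref{eq:claim}.

\medskip\noindent\emph{Case (b).}
Fix $f\in\C$, let $B=B(x,r)$ with $|B|\le1$, and define
\[
Z_\Psi(s)=\frac{E[(1-s)^{\Psi(B)}e^{-\Psi(f)}]}{\Lap_\Psi(f)},\qquad0<s<1.
\]
This function is multiplicative under superposition. For a Cox process directed by $\xi$, it is a positive multiple of $E[\exp\{-\xi(1-e^{-f})-s\xi(e^{-f}1_B)\}]$. Hence it extends analytically to $\operatorname{Re}s>0$ and is positive on $(0,\infty)$.

For a source, put $u_\Psi=e^{-f(x)}U_\Psi(x,f)$, and choose $T>1$ larger than $1/u_\Psi$ for every source with $u_\Psi>0$. For complex $s$ and integers $k\ge0$, we have $|(1-s)^k-1+ks|\le(1+|s|)^k1\{k\ge2\}$. Apply \eqref{eq:campbell}, and \eqref{eq:S} with $T+1$ in place of $t$. For small $r$, the function $t\mapsto Z_\Psi(t/|B|)$ extends analytically to $|t|<T$ and continuously to $|t|\le T$, and
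\[
\sup_{|t|\le T}\big|Z_\Psi(t/|B|)-(1-tu_\Psi)\big|\to0\qquad(r\to0).
\]
By Rouch\'e's theorem, for small $r$ it has no zero in the disc if $u_\Psi=0$, and exactly one, which is simple, if $u_\Psi>0$. That zero is real, because non-real zeros come in conjugate pairs, and it tends to $1/u_\Psi$.

By \eqref{eq:two}, the products of the functions $Z_\Psi(t/|B|)$ over the two sides agree for $0<t<|B|$. They therefore agree on $\{\operatorname{Re}t>0,\ |t|<T\}$. Their zeros in $(0,T)$ come only from the sources. Comparing these zeros with multiplicities and letting $r\to0$ gives \eqref{eq:claim}.
\end{proof}

The second lemma turns agreement on a set of locations into equality in law.

\begin{lemma}\label{lem:global}
Let $\Phi$ and $\Psi$ be connected repulsive processes, and let $A=\{x:U_\Phi(x,\cdot)=U_\Psi(x,\cdot)\}$. If $\int_A\rho_\Phi>0$, then $\Phi\deq\Psi$.
\end{lemma}

\begin{proof}
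The set $A$ is Borel, since equality need only be checked on $\C$. For $f\in\F$, put $f_\tau=f1_{A^c}+\tau f1_A$. By \eqref{eq:campbell},
\[
\frac{\dd}{\dd\tau}\log\Lap_\Phi(f_\tau)=-\int_Af(x)e^{-f_\tau(x)}U_\Phi(x,f_\tau)\,\dd x=\frac{\dd}{\dd\tau}\log\Lap_\Psi(f_\tau).
\]
Integration over $[0,1]$ gives
\begin{equation}\label{eq:swap}
\Lap_\Phi(f)\,\Lap_\Psi(f1_{A^c})=\Lap_\Psi(f)\,\Lap_\Phi(f1_{A^c}).
\end{equation}
This derivation applies to any two processes whose Palm ratios agree almost everywhere on a given set.

Identity \eqref{eq:swap} says that $\Phi+\Psi|_{A^c}\deq\Psi+\Phi|_{A^c}$, with independent terms on each side. Restrictions of repulsive processes are repulsive, so Lemma~\ref{lem:local} applies in case (a) with empty backgrounds. For almost all $x\in A^c$ with $\rho_\Phi(x)>0$, the ratio $U_\Phi(x,\cdot)$ therefore equals $U_\Psi(x,\cdot)$ or $U_{\Phi|_{A^c}}(x,\cdot)$. The definition of $A$ excludes the first. Where $\rho_\Phi$ vanishes, so do the Palm ratios of $\Phi$ and $\Phi|_{A^c}$. Hence these two ratios agree almost everywhere on $A^c$.

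Now apply \eqref{eq:swap} to the processes $\Phi,\Phi|_{A^c}$ and the set $A^c$. We obtain $\Lap_\Phi(f)=\Lap_\Phi(f1_{A^c})\Lap_\Phi(f1_A)$, so $\Phi|_A$ and $\Phi|_{A^c}$ are independent. As $\Phi$ is connected and $\int_A\rho_\Phi>0$, the restriction $\Phi|_{A^c}$ is almost surely empty. Taking $f=0$ in the definition of $A$ shows that $\rho_\Psi=\rho_\Phi$ on $A$, so the same argument applies to $\Psi$. Then \eqref{eq:swap} reduces to $\Lap_\Phi=\Lap_\Psi$.
\end{proof}

To complete the proof of Theorem~\ref{thm:main}, suppose that $m\ge1$. By Lemma~\ref{lem:local}, the sets $\{x:U_1(x,\cdot)=\tilde U_j(x,\cdot)\}$, $j=1,\dots,\tilde m$, cover almost all of $\{\rho_1>0\}$. Thus $\tilde m\ge1$, and $\rho_1$ has positive integral over one of these sets. For the corresponding $j$, Lemma~\ref{lem:global} gives $\Phi_1\deq\tilde\Phi_j$. Laplace functionals are positive, so these two sources can be cancelled from \eqref{eq:two}. The argument is symmetric in the two sides and can be repeated until neither has a source left. What remains is $\Phi_0\deq\tilde\Phi_0$. \qed

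\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\theHequation}{S\arabic{equation}}

\begin{center}\Large Supplementary Material\end{center}

\section{Results on repulsive processes}\label{sup:basic}

\subsection{Examples of strong repulsion}

For a hard-core process, the expectation in \eqref{eq:S} is zero for small $r$. More generally, suppose that on each compact set the product densities satisfy
\begin{equation}\label{eq:ruelle}
\rho^{(k)}(x_1,\dots,x_k)\le C^k\epsilon(\|x_1-x_2\|)\qquad(k\ge2),
\end{equation}
where $\epsilon$ is nondecreasing and $\epsilon(0+)=0$. Since $\pr\{\Phi(B)=k\}\le\int_{B^k}\rho^{(k)}/k!$, the expectation in \eqref{eq:S} is at most $\epsilon(2r)e^{Ct}$.

For a determinantal process with continuous Hermitian kernel, Fischer's inequality gives $\rho^{(k)}(x_1,\dots,x_k)\le\rho^{(2)}(x_1,x_2)\prod_{l\ge3}\rho^{(1)}(x_l)$. Here $\rho^{(2)}$ is continuous and vanishes on the diagonal, so \eqref{eq:ruelle} holds. For a Gibbs process with Papangelou intensity $\lambda(x;\varphi)\le C\min\{1,\epsilon(\operatorname{dist}(x,\varphi))\}$, the bound follows from
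\[
\rho^{(k)}(x_1,\dots,x_k)=E\Big[\prod_{l=1}^k\lambda(x_l;\Phi+\delta_{x_1}+\dots+\delta_{x_{l-1}})\Big].
\]

\subsection{Proof of Proposition \ref{prop:connected}}

Suppose that $\Phi|_A$ and $\Phi|_{A^c}$ are independent and that neither is almost surely empty. Then $A$ and $A^c$ have positive measure. Join a density point of $A$ to a density point of $A^c$ by a path in $\X$, and let $c>0$ be a lower bound for the intensity on a compact neighbourhood of the path. The proportion $|A\cap B(z,r)|/|B(z,r)|$ is continuous in $z$. For small $r$ it is above $1/2$ at one end of the path and below $1/2$ at the other. So it equals $1/2$ for some ball $B$ of radius $r$ centred on the path. By \eqref{eq:R},
\[
\pr\{\Phi(A\cap B)\ge1\}\ge E[\Phi(A\cap B)]-E[\Phi(B)1\{\Phi(B)\ge2\}]\ge c|B|/3
\]
for small $r$, and the same holds for $A^c$. Independence gives $\pr\{\Phi(B)\ge2\}\ge c^2|B|^2/9$, contradicting \eqref{eq:R}. \qed

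\subsection{Proof of Corollary \ref{cor:sncp}}

The law of a Cox process determines that of its directing measure $\xi$. For relatively compact $B$, we have $\xi(B)=M(B)+S$, where $M$ is the mean measure of the Poisson part and $S$ is an almost surely finite sum of nonnegative terms indexed by a Poisson process. The sum of the terms below $\varepsilon$ tends to zero almost surely as $\varepsilon\to0$. The number of remaining terms is an independent Poisson variable with finite mean. Hence $S$ takes arbitrarily small values with positive probability, and $M(B)$ is the left endpoint of the support of $\xi(B)$. This identifies the Poisson part. Dividing Laplace functionals identifies the other part. \qed

\subsection{Proof of Proposition \ref{prop:sharp}}

\emph{Point (i).} Let $\Psi_1,\Psi_2$ be stationary hard-core processes with positive intensities $\rho_1\ne\rho_2$, and let $\Pi$ be a Poisson process with intensity $\eta>0$. The pairs $\{\Psi_1+\Pi,\Psi_2\}$ and $\{\Psi_1,\Psi_2+\Pi\}$ have the same superposition. They differ, because each has exactly one hard-core member and these have different laws. For small $r$, the $K$-function of $\Psi_i+\Pi$ equals $\{1-\rho_i^2/(\rho_i+\eta)^2\}|B(0,r)|$. It remains to take $\eta$ small.

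\medskip\noindent\emph{Point (ii).} Let $\rho_0$ be the intensity of the background. The estimate in case (b) of Lemma~\ref{lem:local}, with $f=0$, shows that
\[
\log E[(1-t/|B|)^{\Phi(B)}]\to-\rho_0t+\sum_{i\ge1}\log(1-t\rho_i)\qquad(r\to0),
\]
uniformly for complex $t$ near zero. The $k$th Taylor coefficient on the left depends only on the factorial moments up to order $k$. So those up to order $m+1$ determine the total intensity and $\sum_{i\ge1}\rho_i^k$ for $k=2,\dots,m+1$.

These power sums determine the $\rho_i$ \citep{Steinig}; we recall the argument. Given two solutions, padded with zeros to length $m$, let $D(y)=\#\{i\ge1:\rho_i>y\}-\#\{j\ge1:\tilde\rho_j>y\}$. This integer-valued function has compact support and total variation at most $2m$, so it changes sign at most $m-1$ times. Also $\int_0^\infty D(y)yP(y)\,\dd y=0$ for every polynomial $P$ of degree at most $m-1$. Choosing a nonzero $P$ with $DP\ge0$ gives $D=0$.

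For the second assertion, take a stationary hard-core process $\Psi$ of intensity one and distinct $\rho_1,\dots,\rho_m\in(0,1)$. Let $\Phi_i$ be the independent $\rho_i$-thinning of a copy of $\Psi$, and add Poisson noise of intensity $\rho_0>0$. For $k\ge2$, the $k$th factorial cumulant measure of the superposition is that of $\Psi$ multiplied by $\sum_{i\ge1}\rho_i^k$. The map $(\rho_1,\dots,\rho_m)\mapsto(\sum_{i\ge1}\rho_i^k)_{k=2}^m$ has rank $m-1$, by Vandermonde's determinant, and so is constant along a curve. Moving along this curve, and adjusting $\rho_0$ to keep the total intensity fixed, changes the intensities of the sources but no factorial moment measure of order at most $m$. \qed

\section{Proofs for minimum contrast estimation}\label{sup:mce}

\subsection{Proof of Theorem \ref{thm:mce}}

We first show that $\Theta$ is compact. Stationary processes with bounded intensities form a tight family. A weak limit is stationary with finite intensity, so it has no atom on the boundary of a given ball or cube, almost surely. The counts in such sets therefore converge in distribution, and Fatou's lemma preserves the bound by $\omega$ and the second moment bound.

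Choose $r$ such that $|B|\le1/2$ and $\omega(1,r)<\infty$. Every source then satisfies $E[2^{\Phi_i(B)}]\le2+\omega(1,r)$. Hence the counts of all components in $W_1$ have uniformly bounded second moments. In particular the intensities converge, and those of the sources stay in $[a,b]$. The directing measures of the backgrounds have bounded means, so they converge in distribution along a subsequence, and a limit of backgrounds is again a Cox process. This proves compactness.

Each map $\theta\mapsto\Lap_\theta(f_k)$ is continuous, so $D_n$ is continuous and has a minimizer. The edge effect in $\hat\Lap_n(f_k)$ is $O(1/n)$, and the ergodic theorem gives $\hat\Lap_n(f_k)\to\Lap_{\theta^*}(f_k)$ for all $k$, almost surely. Thus $D_n$ converges uniformly on $\Theta$ to the continuous function
\[
D(\theta)=\sum_{k\ge1}2^{-k}\{\Lap_{\theta^*}(f_k)-\Lap_\theta(f_k)\}^2.
\]
Every limit point $\theta$ of $\hat\theta_n$ has $D(\theta)=0$, so it gives the superposition the same law as $\theta^*$. By Proposition~\ref{prop:connected} and Theorem~\ref{thm:main}(b), it is obtained from $\theta^*$ by permuting the sources. Compactness completes the proof. \qed

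\subsection{Proof of Corollary \ref{cor:label}}

A rule $\psi\in\mathcal R_\ell$ is continuous in the vague topology. The sum in \eqref{eq:risk} is therefore continuous at every labelled configuration with no atom on the boundary of $W_1$. It is bounded by $\Phi(W_1)$, which is uniformly integrable over $\Theta$. Hence $\theta\mapsto R_\theta(\psi)$ is continuous. As $\mathcal R_\ell$ is finite and closed under permutations of the sources, Theorem~\ref{thm:mce} implies that $\hat\psi_{n,\ell}$ eventually minimizes $R_{\theta^*}$ over $\mathcal R_\ell$.

The polynomials in the variables $e^{-\varphi(f_k)}$ form an algebra of bounded functions of the configuration $\varphi$ that generates the $\sigma$-algebra. By the monotone class theorem, those with rational coefficients are dense in $L^1$ of any finite measure. Projection onto the simplex is Lipschitz, so $\bigcup_\ell\mathcal R_\ell$ is dense among all rules in $L^1$ of the finite measure $E[\int_{W_1}1\{\Phi-x\in\cdot\}\,\Phi(\dd x)]$. The error $R_{\theta^*}$ is continuous in this norm, so $\min_{\mathcal R_\ell}R_{\theta^*}$ decreases to $\inf_\psi R_{\theta^*}(\psi)$. \qed

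\section{Proof of Theorem \ref{thm:rate}}\label{sup:rate}

\emph{The population identity.} By independence and the moment assumption, $Z=Z_0Z_1\cdots Z_m$ is entire, where
\[
Z_0(s)=E\Big[\exp\Big\{-\sum_ls_l\xi(A_l)\Big\}\Big],\qquad Z_i(s)=\sum_I\pi_{i,I}\prod_{l\in I}(-s_l)\quad(i\ge1),
\]
and $\xi$ directs the background. Since $Z_0$ is positive on $\R^q$, the real zeros of $\sigma\mapsto Z(\sigma e_l)$ are exactly $\sigma_{il}=1/(\rho_i|A_l|)$, $i=1,\dots,m$. They are simple, and they lie in the interior of $[0,1/(a|A_l|)]$.

The function $Z_i(s_1,\dots,s_l,0,\dots,0)$ is affine in $s_l$. For $(s_1,\dots,s_{l-1})$ near zero, it has a single zero $\sigma_{il}(s_1,\dots,s_{l-1})$, which is analytic and equals $\sigma_{il}$ at the origin. It is also a zero of $Z(s_1,\dots,s_{l-1},\cdot,0,\dots,0)$. By uniqueness in the implicit function theorem, it is the continuation of $\sigma_{il}$ defined by $Z$. Moreover,
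\[
Z_i(s_1,\dots,s_l,0,\dots,0)=Z_i(s_1,\dots,s_{l-1},0,\dots,0)\Big\{1-\frac{s_l}{\sigma_{il}(s_1,\dots,s_{l-1})}\Big\}.
\]
Iterating over $l$ shows that \eqref{eq:pihat}, computed from $Z$ in place of $\hat Z_n$, returns $\pi_{i,I}$.

\medskip\noindent\emph{Fluctuations of $\hat Z_n$.} We use the following theorem of \citet{Bolthausen}. Let $(Y_j)_{j\in\mathbb Z^d}$ be a real, centred, stationary field. Let $\alpha_{k,l}(u)$ be its strong mixing coefficient between index sets of sizes at most $k$ and $l$ at distance at least $u$. Suppose that $\sum_uu^{d-1}\alpha_{k,l}(u)<\infty$ for $k+l\le4$, that $\alpha_{1,\infty}(u)=o(u^{-d})$, and that for some $\gamma>0$,
\[
E|Y_0|^{2+\gamma}<\infty,\qquad\sum_uu^{d-1}\alpha_{1,1}(u)^{\gamma/(2+\gamma)}<\infty.
\]
Then $v=\sum_j\mathrm{cov}(Y_0,Y_j)$ converges absolutely. If $v>0$, then $n^{-d/2}\sum_{j\in\{0,\dots,n-1\}^d}Y_j$ converges in distribution to $N(0,v)$. If $v=0$, this normalized sum tends to zero in $L^2$.

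Split $W_n$ into unit cubes. Any real linear combination of derivatives of $\hat Z_n-Z$ at fixed real points is then the average of a centred stationary field. Each variable of this field depends on $\Phi$ in a translate of a fixed bounded set, and has all its moments by the hard core and the assumption on $\Phi_0$. The hypotheses above hold once $(d+\eta)\gamma/(2+\gamma)>d$. By the Cram\'er--Wold device, any finite collection of such derivatives, multiplied by $n^{d/2}$, is jointly asymptotically Gaussian.

The mixing inequality $|\mathrm{cov}(Y_0,Y_j)|\le8\alpha_{1,1}(\|j\|)^{\gamma/(2+\gamma)}\|Y_0\|_{L^{2+\gamma}}^2$, applied to real and imaginary parts, also gives $E|\hat Z_n(s)-Z(s)|^2=O(n^{-d})$ uniformly on compact subsets of $\mathbb C^q$. By Cauchy's integral formula, for every compact $K\subset\mathbb C^q$ and every multi-index $\beta$,
\begin{equation}\label{eq:unif}
\sup_K|\partial^\beta(\hat Z_n-Z)|=O_p(n^{-d/2}).
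\end{equation}

\medskip\noindent\emph{Linearization.} The zeros $\sigma_{il}$ are simple and interior. By \eqref{eq:unif}, with probability tending to one, each $\hat Z_n(\sigma e_l)$ has exactly $m$ zeros in its interval, all simple, and $\hat\sigma_{il}-\sigma_{il}=O_p(n^{-d/2})$. In particular $\pr(\hat m=m)\to1$. Taylor expansion and \eqref{eq:unif} give
\begin{align*}
\hat\sigma_{il}-\sigma_{il}&=-\frac{(\hat Z_n-Z)(\sigma_{il}e_l)}{\partial_lZ(\sigma_{il}e_l)}+O_p(n^{-d}),\\
\partial^\beta\hat Z_n(\hat\sigma_{il}e_l)-\partial^\beta Z(\sigma_{il}e_l)&=\partial^\beta(\hat Z_n-Z)(\sigma_{il}e_l)+\partial_l\partial^\beta Z(\sigma_{il}e_l)(\hat\sigma_{il}-\sigma_{il})+O_p(n^{-d}).
\end{align*}
By implicit differentiation, $\hat\pi_{i,I}$ is a fixed rational function of the numbers $\hat\sigma_{il}$ and $\partial^\beta\hat Z_n(\hat\sigma_{il}e_l)$, $|\beta|\le q$. Its denominator is a product of powers of $\hat\sigma_{il}$ and $\partial_l\hat Z_n(\hat\sigma_{il}e_l)$, whose limits are nonzero. Its value at the population quantities is $\pi_{i,I}$. The delta method completes the proof. \qed

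\end{document}
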